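# The Iterated Wasserstein Transform Need Not Converge and Can Create a Tower of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Transform (WT) of Jin, Mémoli, Smith and Wan is a denoising method that generalizes mean shift and is meant to be applied repeatedly. Its stability and sampling guarantees concern a single application. We show that the iterates of WT with local truncation can be extremely complicated, even for data in the unit ball of one fixed Euclidean space. Mean shift produces a bounded number of clusters on such data. We prove that $k$ iterations of WT can produce a tower of $k$ exponentials of clusters, and that this height is optimal up to an additive constant. We also construct probability measures on which the iterates display, one after another, the members of any prescribed sequence of finite metric spaces with distances in a fixed range. In particular, the iterates need not converge in the Gromov–Wasserstein sense, and approximating the $k$th iterate to a fixed accuracy can require a sample whose size is a tower of height linear in $k$.

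## 1 Introduction

A denoising procedure is expected to simplify its input. Mean shift does so in a strong sense: the data never leave their convex hull, so the number of clusters is bounded in terms of the dimension, the diameter and the bandwidth alone.

The Wasserstein Transform [9, 14] extends mean shift to metric spaces. It attaches to each point the normalized restriction of the data distribution to the $\varepsilon$-ball around that point. The new distance between two points is the Wasserstein distance between their measures. Jin, Mémoli, Smith and Wan prove stability theorems for one such step, and a polynomial sampling rate for one step with a positive Lipschitz kernel [9, Section 4.5]. Their algorithms and experiments iterate the transform with the truncation kernel. This raises the question of how much of the one-step theory, and of the behavior of mean shift, extends to the iterates.

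We give three answers, all for data in the unit ball of a fixed Euclidean space and for the $\ell^p$-Wasserstein distance with any $p\in[1,2]$.

1. The iteration can be programmed. On a set of positive mass, every third iterate displays a finite metric space of our choice (Theorem 8).
2. The largest possible number of clusters after $k$ steps is a tower of height $k+O(1)$ (Theorem 9).
3. The iterates need not converge, and any sampling bound for them must be of tower type in $k$ (Theorem 10).

In our examples, a family of *observers* lies at distance almost exactly $\varepsilon$ from a *screen*. Tiny differences in position decide which part of the screen an observer sees, and one step of WT turns these differences into large distances. The difficulty is to keep this going forever. Each step must build a larger screen and new observers, and it must pass on the tiny differences needed by all later steps.

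**Related work.** Convergence of the mean shift iteration on finite data is studied in [2, 3, 17], and a polynomial stopping time for the flat kernel is proved in [12]. Li and Münch [11] prove convergence of a discrete Ollivier–Ricci flow with surgery on finite graphs. Nonconvergent examples were recently found for mean shift with point-dependent radii [4, 6], whereas here all points use the same radius. We know of no earlier nonconvergent example, or lower bound on the number of clusters, for the iterated WT.

The closest work in spirit is Vershik's theory of iterated Kantorovich metrics [15, 16], where such metrics can fail to be uniformly compact. There the kernels are given in advance. In WT they must be the balls of the evolving metric, and meeting this constraint is the main task below.

We borrow several tools. Khot and Naor [10] used cosets of linear codes as points of the Wasserstein space over the Hamming cube. The cosets we use come from the mod 2 homology cover of a graph (cf. [1]). Testing adjacency in a cube by hashing comes from communication complexity [8, 5]. The Hadamard matrix estimate in the proof of Theorem 10 is a form of Lindsey's lemma.

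**Organization of the paper.** Section 2 fixes notation and collects facts about transport on graphs. Section 3 introduces *scripts*, which are combinatorial descriptions of orbits, and states that WT can perform every script. Section 4 contains the main results. The longer proofs are in Section 5.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, take logarithms in base 2, and let $\mathbb B^m$ be the closed unit ball of $\mathbb R^m$. We set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

### 2.1 The iterated Wasserstein Transform

Fix $p\in[1,2]$ and normalize the radius to $\varepsilon=1$. For a cost function $c$, let $\mathrm{OT}_c(\mu,\nu)$ be the infimum of $\int c\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. Given a bounded metric space $(X,d_0)$ with a Borel probability measure $\alpha$, define
$$B_t(x)=\{y: d_t(x,y)\le 1\},\qquad m_t(x)=\frac{\alpha|_{B_t(x)}}{\alpha(B_t(x))},\qquad d_{t+1}(x,y)^p=\mathrm{OT}_{d_t^p}\big(m_t(x),m_t(y)\big).$$
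This is the iterated LT-WT$p$ of [9]. In our examples all balls have positive mass and all $d_t$ are Borel pseudometrics. We write $c_t=d_t^p$ and $\mathcal X_t=(X,d_t,\alpha)$. Diameters do not increase with $t$.

A *cluster* of $\mathcal X_t$ is a connected component of the graph $\{d_t\le1\}$. By the next lemma, clusters of a finite data set never merge.

**Lemma 1.** *If $X=A\sqcup A'$ and $c_t\ge a>1$ on $A\times A'$, then $c_{t+1}\ge a$ on $A\times A'$.*

*Proof.* For $x\in A$ and $y\in A'$, every coupling of $m_t(x)$ and $m_t(y)$ is concentrated on $A\times A'$. ∎

As in [9], we compare metric measure spaces by the Gromov–Wasserstein distance [13]
$$d_{\mathrm{GW},1}(\mathcal X,\mathcal Z)=\inf_\pi\iint|d_X(x,x')-d_Z(z,z')|\,\pi(dx\times dz)\,\pi(dx'\times dz'),$$
where $\pi$ ranges over couplings of the two measures. It satisfies the triangle inequality.

### 2.2 Optimal transport on graphs

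A *weighted graph* is a finite set with a symmetric function $\omega$, taking values in $[0,1]$ and vanishing on the diagonal. An ordinary graph is the $\{0,1\}$-valued case. We use the following notation.

- $K_n$ is the complete graph, and $Q_n$ is the cube graph on $\mathbb F_2^n$.
- $n\cdot G$ is the disjoint union of $n$ copies of $G$.
- $G*H$ is the disjoint union of $G$ and $H$, with weight 1 on all pairs between them.
- $G\times K_2$ is the bipartite graph on $G\times\{0,1\}$ in which $(g,i)\sim(g',i')$ if $g\sim g'$ and $i\ne i'$.
- $\Gamma^\circ G=(K_1*G)\times K_2$, and $\Gamma G=\Gamma^\circ G\sqcup K_2\sqcup K_1$. Thus $\Gamma G$ is bipartite and has $2|G|+5$ vertices.

For probability measures $\nu,\nu'$ on a graph $G$, let $M(\nu,\nu')$ be the largest probability of adjacency under a coupling. We write $H\preceq_\eta G$ if there are probability measures $(\nu_a)_{a\in H}$ on $G$, with rational masses, such that
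$$\omega_H(a,a')\le M(\nu_a,\nu_{a'})\le\omega_H(a,a')+\eta\quad\text{for all }a,a'\text{, including }a=a'.$$

We will use Hoeffding's inequality [7]: an average of $s$ independent $\{0,1\}$-valued variables exceeds its mean by $\xi$ or more with probability at most $e^{-2s\xi^2}$.

**Lemma 2.** *For integers $n\ge r\ge3$ there are at least $2^{n/r^3}$ subsets of $[n]$, of a common size $s\ge 1$, whose pairwise intersections have size at most $2s/r$.*

*Proof.* Let $s=\lfloor n/r\rfloor\ge n/(2r)$. Take a maximal family of words in $[r]^s$ that pairwise agree in at most $2s/r$ places. By Hoeffding's inequality it has at least $e^{2s/r^2}$ members. View each word as a subset of $[s]\times[r]$. ∎

**Lemma 3.** *Let $G$ be a connected graph with edge set $E$ and a root $a_0$. Let $\partial:\mathbb F_2^E\to\mathbb F_2^G$ be the boundary map, and put $A_a=\partial^{-1}(\mathbf 1_a+\mathbf 1_{a_0})$. The Hamming distance between a point of $A_a$ and a point of $A_{a'}$ is at least the graph distance $d_G(a,a')$. Some translation by a vector of weight $d_G(a,a')$ maps $A_a$ onto $A_{a'}$.*

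*Proof.* For $a\neq a'$, an edge set with boundary $\mathbf 1_a+\mathbf 1_{a'}$ contains a path from $a$ to $a'$. For the second claim, translate by a shortest path. ∎

**Lemma 4.** *Let $r\ge3$ be an integer and let $G$ be a graph.*

*(a) If $n\ge r$ and $n'\le2^{n/r^3}$, then $n'\cdot G\preceq_{2/r}n\cdot G$.*

*(b) If $n'\ge nr^2$, then $Q_n\preceq_{4/r}n'\cdot Q_r$.*

*(c) If $H$ has weights in $r^{-1}\mathbb Z$ and $n\ge r|H|^2$, then $H\preceq_0Q_n$.*

*(d) If $H\preceq_\eta G$, then $H\preceq_\eta\Gamma^\circ G$ and $K_1*H\preceq_\eta\Gamma^\circ G$. If $H$ is an ordinary graph, then also $\Gamma H\preceq_\eta\Gamma G$.*

## 3 Framework and instances of the construction

### 3.1 Scripts

A script describes an orbit at a coarse scale. At time $t$ the relevant data form small *cells*, indexed by a set $L_t$ for the observers and a set $S_t$ for the screen. Each cell of time $t+1$ is described by a probability measure on the screen of time $t$.

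**Definition 5 (Script).** Let $0<\kappa\le1/10$ and $0<\eta_0\le10^{-6}\kappa^2$, and put $\eta_t=2^{-t}\eta_0$. A *script* consists of the following data for every $t\ge0$.

- A finite set $V_t=L_t\sqcup S_t$, with $L_t\neq\emptyset$, and a bipartite graph $F_t$ on $S_t=S_t^+\sqcup S_t^-$. Two components of $F_t$ are distinguished: an edge $\tau^+\tau^-$ with $\tau^\pm\in S_t^\pm$, and a vertex $\infty$. The other vertices form the *core* $S_t^\circ$. We put $H_t=L_t*F_t$, where $L_t$ carries no edges.
- A metric $\rho_t$ on $V_t$ that equals 1 on the edges of $H_t$ and lies in $[1+\kappa,2]$ on all other pairs of distinct vertices.
- For each $a\in V_{t+1}$, a probability measure $\mu_a$ on $S_t^\circ$ with rational masses.

With $P_t=|L_0|\cdots|L_{t-1}|$ and $P_0=1$, we require:

**(S1)** $|\mathrm{OT}_{\rho_t}(\mu_a,\mu_{a'})-\rho_{t+1}(a,a')|\le\eta_t$ for all $a,a'\in V_{t+1}$.

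**(S2)** If $aa'$ is an edge of $H_{t+1}$, then $\mu_a$ and $\mu_{a'}$ have disjoint supports and admit a coupling concentrated on the edges of $F_t$.

**(S3)** $|L_t|\ge\eta_t^{-6}P_t^2|S_t|$ for $t\ge1$.

**(S4)** $L_0$ is a single point $o$, and $\rho_0(s,s')=\|g_s-g_{s'}\|^p$ for some unit vectors $(g_s)_{s\in S_0}$ in $\mathbb R^{S_0}$. For every $a\in V_1$, the integral $\int\rho_0(s,\cdot)\,d\mu_a$ is at least $1.1$ if $s\in S_0^\circ$, and at least $1.4$ if $s\in\{\tau^+,\tau^-,\infty\}$.

**Theorem 6 (Realization).** *For every script there are $m\in\mathbb N$ and $c>0$, depending only on $\eta_0$, $|V_0|$ and $|V_1|$, with the following properties.*

*(a) There are a Borel set $X\subseteq\mathbb B^m$, a fully supported probability measure $\alpha$ on $X$, and a subset $X_\infty\subseteq X$ identified with $\prod_{t\ge0}L_t$, such that $\alpha(X_\infty)\ge c$, the restriction of $\alpha$ to $X_\infty$ is a multiple of the uniform product measure, and*
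$$|c_t(x,y)-\rho_t(x_t,y_t)|\le\kappa/10\qquad\text{for all }x,y\in X_\infty,\ t\ge0.$$

*(b) For every $k\ge1$ there is a finite subset of $\mathbb B^m$, with its uniform measure, whose $k$th iterate has at least $|L_k|$ clusters.*

### 3.2 Instances of scripts

Call a sequence $(Y_j)_{j\ge1}$ of nonempty finite metric spaces *admissible* if $|Y_j|\le\mathrm{tow}(j)$ and all nonzero distances lie in $[1,6/5]$. Every finite metric space can be encoded in this range by an increasing affine change of its nonzero distances.

**Proposition 7.** *For every $\kappa\in(0,1/10]$ and every admissible sequence there is a script with the following properties. The numbers $\eta_0,|V_0|,|V_1|$ depend only on $\kappa$, and $|L_t|\ge\mathrm{tow}(t)$ for all $t$. There are maps $y_j:L_{3j+1}\to Y_j$, with fibers of equal size, such that*
$$\big|\rho_{3j+1}(a,a')-d_{Y_j}(y_j(a),y_j(a'))^p\big|\le2\kappa\qquad\text{whenever }y_j(a)\ne y_j(a').$$

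## 4 Lower bounds and their interpretation

### 4.1 Prescribed orbits

**Theorem 8.** *For every $\delta>0$ there are $m\in\mathbb N$ and $c>0$ such that the following holds for every admissible sequence $(Y_j)$. There are a probability measure $\alpha$ on a Borel set $X\subseteq\mathbb B^m$, a subset $X_\infty$ with $\alpha(X_\infty)\ge c$, and maps $y_j:X_\infty\to Y_j$ such that*
$$\big|d_{3j+1}(x,x')-d_{Y_j}(y_j(x),y_j(x'))\big|\le\delta\qquad\text{whenever }y_j(x)\ne y_j(x').$$
*Under the normalized restriction of $\alpha$ to $X_\infty$, the maps $y_j$ are independent and uniformly distributed.*

*Proof.* Apply Theorem 6(a) to the script of Proposition 7 with $\kappa=\min(\delta/3,1/10)$, and put $y_j(x)=y_j(x_{3j+1})$. The $p$th powers of the two distances are at least 1 and differ by at most $3\kappa$. Hence the distances differ by at most $3\kappa$. ∎

Since the $y_j$ are independent, the feature that WT displays at one of these times says nothing about the feature it displays at the next.

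### 4.2 The number of clusters

**Theorem 9.** *There are absolute constants $m$ and $C$ with the following property. For $k\ge1$, let $f(k)$ be the largest number of clusters of $\mathcal X_k$ over all finite sets $X\subseteq\mathbb B^m$ with their uniform measures. Then*
$$\mathrm{tow}(k)\le f(k)\le\mathrm{tow}(k+C).$$

By Lemma 1, these clusters stay separated at all later times. For comparison, mean shift keeps the data inside $\mathbb B^m$. Points in different clusters are more than 1 apart, so mean shift never has more than $3^m$ clusters.

### 4.3 Convergence and sampling

**Theorem 10.** *There are absolute constants $m$ and $c_*>0$, and a probability measure $\alpha$ on a Borel set $X\subseteq\mathbb B^m$, with the following properties.*

*(a) For a set of pairs $(x,x')$ of positive $\alpha\otimes\alpha$-measure, $\liminf_t d_t(x,x')\le1.01$ and $\limsup_t d_t(x,x')\ge1.19$.*

*(b) Every metric measure space $\mathcal Z$ with at most $\sqrt{\mathrm{tow}(j)}/100$ points satisfies $d_{\mathrm{GW},1}(\mathcal X_{3j+1},\mathcal Z)\ge c_*$.*

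*(c) The sequence $(\mathcal X_{3j+1})_j$ has no Cauchy subsequence for $d_{\mathrm{GW},1}$. In particular, $(\mathcal X_t)$ does not converge.*

Part (b) applies to the iterates of any sample from $\alpha$. A bound $C_kn^{-\gamma}$, with fixed $\gamma>0$, on the expected error of the $k$th iterate of an $n$-point sample therefore forces $C_k\ge\mathrm{tow}(k/3-O(1))$. Conversely, Lemma 11 below shows that every $k$th iterate can be approximated, to any fixed accuracy, by a space with $\mathrm{tow}(k+O(1))$ points.

**Remark (Scope).** These results limit extensions of the theorems in [9] and do not contradict them. Our dimension $m$ is very large and the constant $c$ is very small. The measure of Theorem 10 has atoms and does not satisfy the Bishop–Gromov condition used in [9]. We do not know whether such examples exist in the plane or under that condition.

## 5 Relegated proofs

### 5.1 Proof of Lemma 4

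(a) Take sets $I_1,\dots,I_{n'}\subseteq[n]$ from Lemma 2, and let $\nu_{(i,g)}$ be uniform on $I_i\times\{g\}$. For equal indices $i$, the value of $M$ is the adjacency indicator of $G$. For different indices it is at most $2/r$.

(b) A map $f:[n]\to[r]$ induces the linear map $f_*:\mathbb F_2^n\to\mathbb F_2^r$ with $f_*\mathbf e_i=\mathbf e_{f(i)}$. It sends vectors of weight 1 to vectors of weight 1.

Let $u$ have weight at least 2 and let $f$ be uniformly random. Condition on $f$ outside two elements of the support of $u$. Then $f_*u=u'+\mathbf e_i+\mathbf e_{i'}$, with $u'$ fixed and $i,i'$ independent and uniform. This vector can have weight 1 only if $u'$ has weight 1 or 3, and in either case the probability is at most $3/r$.

Now choose $f_1,\dots,f_{n'}$ independently. Since $2^ne^{-2n'/r^2}<1$, Hoeffding's inequality gives a choice such that every $u$ of weight other than 1 is sent to weight 1 by at most a fraction $4/r$ of the maps. Let $\nu_u$ be uniform on $\{(i,f_{i*}u):i\in[n']\}$.

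(c) Form the disjoint union of the $r$ graphs $\{\omega_H\ge i/r\}$, $i\in[r]$, and add a root adjacent to every vertex. The result has at most $r|H|^2$ edges. Apply Lemma 3, and let $\nu_a$ be the average over $i$ of the uniform measures on $A_{(a,i)}$. The cube has an edge between $A_{(a,i)}$ and $A_{(a',i')}$ only if $i=i'$ and $\omega_H(a,a')\ge i/r$. In that case it has a perfect matching between them. Hence $M(\nu_a,\nu_{a'})=\omega_H(a,a')$.

(d) Sending the apex to the Dirac measure at the apex gives $K_1*H\preceq_\eta K_1*G$. Let $\nu_a$ be these measures. Taking their products with the uniform measure on $\{0,1\}$ does not change $M$, which proves the first two claims. For the last claim, use $\nu_a\otimes\delta_i$ for the vertex $(a,i)$, and Dirac measures for the three extra vertices. ∎

### 5.2 Proof of Proposition 7

Choose $\eta_0\le10^{-6}\kappa^2$ with $1/\eta_0$ an integer. Put
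$$r_t=5/\eta_t,\qquad R_j=r_{3j+3},\qquad D=(3/2)^{p/2}\in[1.22,1.5],\qquad n_j=\mathrm{tow}(j+h).$$
Here $h$ is large in terms of $\eta_0$. Since $r_t$ grows only exponentially, one choice of $h$ makes all the size estimates below hold for all $j$ and $t$.

**Types.** For $j\ge0$ let
$$\Phi_{3j+1}=\Gamma^3(n_j^2\cdot Q_{R_j}),\qquad\Phi_{3j+2}=\Gamma^2(n_{j+1}^{10}\cdot Q_{R_j}),\qquad\Phi_{3j+3}=\Gamma(Q_{n_{j+1}^9}).$$
Write $\Phi_t^\circ$ for $\Phi_t$ without the edge and the vertex added by the outermost $\Gamma$.

For $j\ge1$ let $\Lambda_{3j+1}$ be the set $Y_j$, with weights $\omega\in r_0^{-1}\mathbb Z$ chosen so that, on distinct pairs, $D-(D-1)\omega$ lies in $[1+\kappa,D]$ and is within $2\kappa$ of $d_{Y_j}^p$. This is possible because $(6/5)^p\le D$. For all other $t\ge1$ let $\Lambda_t=K_1$. We claim that
$$\Lambda_{t+1}*\Phi_{t+1}\preceq_{4/r_t}\Phi_t^\circ\qquad(t\ge1).\tag{1}$$

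- For $t=3j+1$, use parts (a) and (d) of Lemma 4, together with $n_{j+1}^{10}=2^{10n_j}\le2^{n_j^2/R_j^3}$.
- For $t=3j+2$, use parts (b) and (d), together with $n_{j+1}\ge R_j^2$.
- For $t=3j+3$, use parts (c) and (d). The left side of (1) has at most $n_{j+1}^4$ vertices, and $r_0n_{j+1}^8\le n_{j+1}^9$.

**Levels $t\ge1$.** Let $N_t=\mathrm{tow}(t+h+4)$. Then $|\Lambda_t|+|\Phi_t|\le\mathrm{tow}(t+h+2)=\log\log N_t$. Put
$$L_t=\Lambda_t\times[N_t^3],\qquad S_t^\circ=\Phi_t^\circ\times[N_t^2],$$
and let $\tau^+,\tau^-,\infty$ be the three remaining vertices of $\Phi_t$. Every $a\in V_t$ has a *type* $\bar a\in\Lambda_t*\Phi_t$. Two vertices of $S_t$ are adjacent in $F_t$ when their types are adjacent. For $a\ne a'$ let
$$\rho_t(a,a')=D-(D-1)\,\omega(\bar a,\bar a').$$
The nonzero values lie in $[1,2]$, so this is a metric, and it has the required form. The maps $y_j$ are the type maps. Since $P_t\le(\log N_t)^8$ and $|S_t|\le N_t^2\log N_t$, condition (S3) holds.

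There are at most $\log N_t$ types at level $t+1$. Give them disjoint blocks of $[N_t^2]$, each of size $\lfloor N_t^2/\log N_t\rfloor$. By Lemma 2, each block contains $2^{3N_t}=N_{t+1}^3$ subsets of equal size that pairwise overlap in a fraction at most $2/r_t$. Assign to the vertices $a\in V_{t+1}$ distinct such subsets $I_a$, each in the block of its type. With the measures $\nu$ from (1), let
$$\mu_a=\nu_{\bar a}\otimes\mathrm{unif}(I_a).$$

For $a\ne a'$, a coupling $\pi$ of $\mu_a$ and $\mu_{a'}$ has $\rho_t$-cost
$$D-(D-1)\,\pi(\text{edges of }F_t)-D\,\pi(\text{diagonal}).$$
The diagonal has mass at most $2/r_t$, and the largest possible mass on edges is $M(\nu_{\bar a},\nu_{\bar a'})$. So the error in (S1) is at most $4(D-1)/r_t+2D/r_t\le\eta_t$. Adjacent vertices of $H_{t+1}$ have different types, joined with weight 1, which gives (S2).

**Level 0.** The graph $H_1$ has diameter 2, and $\rho_1$ equals $D$ on its non-edges. Let $E$ be its edge set, and let the core of $F_0$ be the cube on $\mathbb F_2^E$. Choose unit vectors with
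$$\langle g_u,g_{u'}\rangle=2^{-|u+u'|}\ \text{ on the core},\qquad\langle g_{\tau^+},g_{\tau^-}\rangle=1/2,$$
where $|\cdot|$ is Hamming weight, and with all other pairs orthogonal. They exist because the Gram matrix on the core is a tensor power of a positive definite $2\times2$ matrix. Define $\rho_0$ on $S_0$ as in (S4), and put $\rho_0(o,s)=1$. On the core, $\rho_0$ increases with Hamming distance, and it equals 1 and $D$ at distances 1 and 2.

Let $\mu_a$ be uniform on the set $A_a$ given by Lemma 3 for $H_1$. That lemma gives (S2), and it gives (S1) with zero error. We have $|A_a|\ge100$, and distinct points of $A_a$ differ in at least three coordinates. So at most one of them is within Hamming distance 1 of a given core vertex $s$, and $\int\rho_0(s,\cdot)\,d\mu_a\ge0.99D\ge1.1$. For the distinguished vertices this integral is $2^{p/2}\ge1.4$. Thus (S4) holds. Finally, $V_0$ and $V_1$ do not depend on the $Y_j$ or on $p$. ∎

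### 5.3 Proof of Theorem 6

Put
$$\ell_t=1+\eta_t,\qquad\theta_t=\frac{\eta_t}{2\ell_t},\qquad\beta_t=2\theta_t,\qquad\lambda_t=1-3\theta_t.$$
Then $\eta_t/3\le\theta_t\le\eta_t/2$, and
$$\ell_t(\lambda_t+\beta_t/2)=1,\qquad\ell_t(\lambda_t+\beta_t)=\ell_{t+1}.\tag{2}$$

**Step 1: the points.** Let $q_t$ be a common denominator of the masses of the $\mu_a$, $a\in V_{t+1}$. The set of *atoms* of level $t$ is
$$Z_t=(S_t^\circ\times[q_t])\ \sqcup\ (\{\tau^+,\tau^-\}\times\mathbb N\times[3])\ \sqcup\ \{\infty\}.$$
Each atom lies over a vertex of $S_t$. An atom $(\tau^\pm,j,i)$ has *rank* $j\ge1$, and all other atoms have rank 0.

Let $\dagger$ be a new symbol. Let $\Omega_t$ be the set of words of the forms
$$(v_t,v_{t+1},\dots),\qquad(v_t,\dots,v_{i-1},z),\qquad(v_t,\dots,v_i,\dagger),$$
where $i\ge t$, each $v_l\in L_l$, and $z\in Z_i$. Put $\Omega_t^\dagger=\Omega_t\cup\{\dagger\}$, so that $\Omega_t=Z_t\sqcup(L_t\times\Omega_{t+1}^\dagger)$. The *cell* of a word in $\Omega_t$ is its first letter if that letter lies in $L_t$. Otherwise it is the vertex over which the atom lies. A *cylinder* is the set of words that begin with a given nonempty finite string. Each finite word forms a cylinder by itself.

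Let $X=\Omega_0$, and let $X_\infty$ be the set of infinite words. A word $x=(\mathbf v,\xi)$ with $\mathbf v\in L_0\times\dots\times L_{t-1}$ and $\xi\in\Omega_t$ is *active* at time $t$. Its *prefix* is $\mathbf v$, and $[x]_t\in V_t$ denotes the cell of $\xi$. We identify each vertex of $V_t$ with the set of active words, of all prefixes, in that cell.

An active word is a *screen point* $(\mathbf v,z)$ or an *observer* $(\mathbf v,v,\xi)$ with $\xi\in\Omega_{t+1}^\dagger$. Observers with $\xi=\dagger$ are *decoys*. The other observers are exactly the words active at time $t+1$.

**Step 2: visibility.** We define when $\xi\in\Omega_{t+1}^\dagger$ *sees* an atom of $Z_t$. For each $t$, list all pairs consisting of a cylinder of $\Omega_{t+2}^\dagger$ and an atom of $Z_{t+1}$ as $(W_j,z_j)_{j\ge1}$. Allow repetitions, and arrange that $z_j$ has rank less than $j$. Put $U_j=W_j$ if no word of $W_j$ sees $z_j$, and $U_j=\emptyset$ otherwise.

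The word $\dagger$ sees every atom. A word $\xi\in\Omega_{t+1}$ with cell $a$ obeys the following rules.

- It sees a core atom $(s,i)$ exactly when $i\le q_t\mu_a(s)$. It does not see $\infty$.
- Suppose $\xi=(a,\xi')$ with $a\in L_{t+1}$. For each $j$ and each sign, it sees exactly one of the atoms $(\tau^\pm,j,i)$: the one with $i=1$ if $\xi'\in U_j$, and the one with $i=2$ otherwise.
- Suppose $\xi\in Z_{t+1}$ and $a\in S_{t+1}^\pm$. It sees no atom over $\tau^\mp$. For each $j$ it sees exactly two of the atoms $(\tau^\pm,j,i)$: those with $i=2,3$ if $\xi=z_j$, and those with $i=1,2$ otherwise.

This is a valid definition by induction on the rank, carried out for all $t$ simultaneously.

Whether a word sees a given atom depends on only finitely many of its letters. Hence $\xi'\in\Omega^\dagger_{t+2}$ fails to see $z\in Z_{t+1}$ exactly when $\xi'\in U_j$ and $z=z_j$ for some $j$. Let $T^\pm(\xi)$ be the set of atoms over $\tau^\pm$ seen by $\xi$. For $\xi=(a,\xi')$ with $a\in L_{t+1}$, and for $z\in Z_{t+1}$ over $S_{t+1}^\pm$, the rules give
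$$T^\pm(\xi)\subseteq T^\pm(z)\iff\xi'\text{ sees }z.\tag{3}$$
This equivalence is what passes information from one step to the next.

**Step 3: the measure.** The observers of time $t$ with given $(\mathbf v,v)$ will have total mass $w_t$, of which the decoy has $\eta_tw_t$. Put $b_t=P_tw_t/\theta_t$. A screen point $(\mathbf v,z)$ gets mass
$$\lambda_tb_t/q_t\ \text{ if }z\text{ lies over the core},\qquad2^{-j-1}\beta_tb_t\ \text{ if }z=(\tau^\pm,j,i),\qquad|S_t|b_t/\eta_t\ \text{ if }z=\infty.$$
For each prefix, every screen cell other than $\infty$ has mass at most $b_t$. The whole screen of one prefix has mass $\Sigma_tw_t$, where $\Sigma_t\le6|S_t|P_t/\eta_t^2$ does not depend on $w_t$. Define the $w_t$ by
$$(1+\Sigma_0)w_0=1,\qquad(|L_t|+\Sigma_t)w_t=(1-\eta_{t-1})w_{t-1}.$$
These masses are consistent. They define a probability measure $\alpha$ whose restriction to $X_\infty$ is a multiple of the uniform product measure. By (S3), $\Sigma_t\le\eta_t|L_t|$ for $t\ge1$. Therefore
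$$\alpha(X_\infty)=w_0\prod_{t\ge1}\frac{1-\eta_{t-1}}{1+\Sigma_t/|L_t|}\ge\frac{w_0}2\ge\frac{1}{2+12|S_0|/\eta_0^2}=:c.$$

**Step 4: the Euclidean coordinates.** Regard $\Omega_1^\dagger$ as the set of leaves and infinite branches of a rooted tree. The children of the root are $\dagger$ and the cells in $V_1$. The children of a screen cell are its atoms, and all other branching is by the next letter.

Assign nondegenerate closed intervals to the nodes. The intervals of the children of a node should be disjoint, lie in the interior of its interval, and be at most half as long. Send each leaf to the midpoint of its interval, and each infinite branch to the intersection of its intervals. This defines an injection $\iota:\Omega_1^\dagger\to\mathbb R$ that avoids all endpoints.

The set of words that see a given $z\in Z_0$ is a Boolean combination of at most $2|V_1|+2$ node sets. These are $\dagger$, the cells and, if $z$ has rank $j\ge 1$, the set $\{z_j\}$ and the sets $\{a\}\times U_j$ for $a\in L_1$. So some polynomial of degree at most $4|V_1|+4$ is positive at $\iota(\xi)$ when $\xi$ sees $z$, and negative otherwise.

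Normalize its coefficient vector, and normalize the vector $(1,\iota(\xi),\dots,\iota(\xi)^{4|V_1|+4})$. Append a coordinate 1 to each and divide by $\sqrt2$. We obtain unit vectors $\psi(z)$ and $\phi(\xi)$ whose inner product is greater than $1/2$ if $\xi$ sees $z$, and less than $1/2$ otherwise.

Define $\gamma>0$ by $(1+\gamma^2)^{p/2}=\ell_0$, so that $\gamma^2\le3\eta_0$. For an atom $z$ over $s$, and for $\xi\in\Omega_1^\dagger$, let
$$\Psi(z)=\Big(\sqrt{1-\gamma^2}\,g_s,\ \gamma\,\mathbf e_s\otimes\psi(z)\Big),\qquad\Psi(o,\xi)=\Big(0,\ \frac\gamma{|S_0|}\sum_{s'\in S_0}\mathbf e_{s'}\otimes\phi(\xi)\Big).$$
These points lie in $\mathbb B^m$ with $m=|S_0|(4|V_1|+7)$. Let $d_0(x,y)=\|\Psi(x)-\Psi(y)\|$. For atoms $z,z'$ over distinct vertices $s,s'$ we have
$$d_0(z,z')^2=(1-\gamma^2)\|g_s-g_{s'}\|^2+2\gamma^2,\qquad d_0((o,\xi),z)^2=1+\frac{\gamma^2}{|S_0|}\big(1-2\langle\phi(\xi),\psi(z)\rangle\big).\tag{4}$$

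The map $\Psi$ is continuous and injective on $X_\infty$, and the rest of $X$ is countable. Words with the same image stay at distance zero, so we may work on $X$ in place of the Borel set $\Psi(X)$.

**Step 5: the induction.** Let $\Delta_t=16\gamma+7\sum_{i<t}\eta_i$, and note that $\Delta_t\le\kappa/10$. We prove the following statements for all words $x,y$ active at time $t$.

**(I1)** $|c_t(x,y)-\rho_t([x]_t,[y]_t)|\le\Delta_t$.

**(I2)** If $x,y$ are screen points in different cells, then $c_t(x,y)\ge\ell_t$. Equality holds exactly when they have the same prefix and their cells are adjacent in $F_t$.

**(I3)** If $x=(\mathbf v,v,\xi)$ is an observer and $y=(\mathbf v',z)$ is a screen point, then $c_t(x,y)\le1$ exactly when $\mathbf v=\mathbf v'$ and $\xi$ sees $z$. If $t\ge1$, then $c_t(x,y)\ge1$ for all such pairs.

**(I4)** The values of $c_t$ between active and inactive words are bounded below by a constant greater than 1.

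Statement (I1) implies part (a) of the theorem.

At $t=0$, each $\Psi(x)$ is within $2\gamma$ of $(g_{[x]_0},0)$, where $g_o=0$. The function $r\mapsto r^p$ is 4-Lipschitz on $[0,2]$, so (I1) holds. Statements (I2) and (I3) follow from (4) and (I1), and (I4) is vacuous.

Assume the four statements at time $t$. They determine the balls of active words. The ball of an observer consists of its whole cell and the screen points of its prefix that it sees. The ball of a screen point consists of its whole cell and the observers of its prefix that see it.

All balls have positive mass, since inactive words are point masses. Also $m_t(\cdot)$ is continuous in total variation on $X_\infty$, so $d_{t+1}$ is Borel.

Let $\bar m(x)$ be the distribution of cells under $m_t(x)$. If $x$ is active at time $t+1$ and $[x]_{t+1}=a$, then $\alpha(B_t(x))=b_t$ and
$$\bar m(x)=\theta_t\delta_{[x]_t}+\lambda_t\mu_a+\beta_t\sigma_a.\tag{5}$$
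Here $\sigma_a=\frac12(\delta_{\tau^+}+\delta_{\tau^-})$ for $a\in L_{t+1}$, and $\sigma_a=\delta_{\tau^\pm}$ for $a\in S_{t+1}^\pm$.

*Proof of (I1) at time $t+1$.* Couplings of words project to couplings of cells, and couplings of cells lift to couplings of words. So for $x,y$ active at time $t$,
$$|c_{t+1}(x,y)-\mathrm{OT}_{\rho_t}(\bar m(x),\bar m(y))|\le\Delta_t.\tag{6}$$
Now $\mathrm{OT}_{\rho_t}$ is a metric, and (5) gives $\mathrm{OT}_{\rho_t}(\bar m(x),\mu_a)\le2(1-\lambda_t)\le3\eta_t$. Together with (S1), this proves (I1).

*Proof of (I2) and (I3) at time $t+1$.* Let $a=[x]_{t+1}$ and $a'=[y]_{t+1}$ be distinct, with $a'\in S_{t+1}$. If $aa'$ is not an edge of $H_{t+1}$, then (I1) gives $c_{t+1}(x,y)\ge1+0.9\kappa>\ell_{t+1}$. So suppose that it is an edge and, by symmetry, that $a'\in S_{t+1}^+$. Put
$$\underline c=\frac{\ell_t}2\sum_{s\in S_t}|\bar m(x)(s)-\bar m(y)(s)|.$$
By (S2), (5) and (2), we have $\underline c=1$ if $a\in L_{t+1}$, and $\underline c=\ell_{t+1}$ if $a\in S_{t+1}^-$.

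Collapse each observer cell of time $t$ to a point. On the resulting countable set, let $\hat c$ equal $c_t$ between screen points, $0.9$ between a collapsed cell and any other point, and 0 on the diagonal. By (I1), $\hat c\le c_t$. The couplings of two probability measures on a countable set form a compact subset of $\ell^1$. Hence the collapsed measures have a coupling $\pi$ with $\int\hat c\,d\pi\le c_{t+1}(x,y)$.

Let $\chi$ be the indicator of the screen. By (I2),
$$\hat c(u,u')\ge\frac{\ell_t}2\big(\chi(u)+\chi(u')\big)\,\mathbf 1\{u,u'\text{ lie in different cells}\}.\tag{7}$$
Integrating gives
$$c_{t+1}(x,y)\ge\frac{\ell_t}2\sum_{s\in S_t}\big(\bar m(x)(s)+\bar m(y)(s)-2\pi(s\times s)\big)\ge\underline c.$$

Suppose that $c_{t+1}(x,y)=\underline c$. Then (7) is an equality on the support of $\pi$, and $\pi(s\times s)=\min(\bar m(x)(s),\bar m(y)(s))$ for every $s$. There are three consequences.

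1. Inequality (7) is strict between a collapsed cell and any other point. Hence $[x]_t=[y]_t$.
2. The core mass of $m_t(x)$ moves to other screen cells at cost exactly $\ell_t$. By (I2), $x$ and $y$ have the same prefix at time $t$. With the first consequence, they have the same prefix at time $t+1$.
3. If $a\in L_{t+1}$, then all the mass of $m_t(x)$ in the cell $\tau^+$ stays in that cell, at zero cost. So every point of $B_t(x)$ in that cell is at $d_t$-distance zero from a point of $B_t(y)$, and therefore lies in $B_t(y)$. By (3), the observer $x$ sees the atom of $y$ at time $t+1$.

Conversely, suppose that $x$ and $y$ have the same prefix at time $t+1$. If $a\in L_{t+1}$, suppose also that $x$ sees the atom of $y$. The two balls have the same mass $b_t$, so their common points carry equal weights. Leave the common cell $[x]_t$ in place, and move the core mass along edges of $F_t$ using (S2).

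- If $a\in S_{t+1}^-$, move the mass $\beta_t$ from $\tau^-$ to $\tau^+$.
- If $a\in L_{t+1}$, then (3) lets us leave the mass in $\tau^+$ in place. Move the mass $\beta_t/2$ from $\tau^-$ onto the rest of $B_t(y)$ in $\tau^+$.

Every move costs exactly $\ell_t$ by (I2), so the total cost is $\underline c$ by (2). This proves (I2) and (I3).

*Proof of (I4) at time $t+1$.* Let $x$ be active at time $t+1$ and let $y$ be inactive. If $y$ was already inactive at time $t$, apply Lemma 1. Three cases remain.

Suppose that $y$ is a decoy of time $t$. Then $m_t(y)$ gives mass at least $1-\eta_t$ to the cell $\infty$, while $m_t(x)$ gives mass $1-\theta_t$ to the other screen cells. By (I1),
$$c_{t+1}(x,y)\ge(1-2\eta_t)(1+0.9\kappa)\ge1+\kappa/2.$$

Suppose that $y$ is a screen point in the cell $s$ and that $t\ge1$. Its ball meets all observer cells in the same mass, and this mass is at least $\eta_tw_t$ because of the decoys. The cell $s$ has mass at most $P_t|S_t|b_t/\eta_t$. By (S3), the cells $s$ and $[x]_t$ together have $m_t(y)$-mass
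$$\zeta\le\frac{P_t^2|S_t|}{\theta_t\eta_t^2|L_t|}+\frac1{|L_t|}\le4\eta_t^3.$$
The rest of $m_t(y)$ lies in observer cells other than $[x]_t$. Their points are at cost at least 1 from the screen, by (I3), and at cost at least $1+0.9\kappa$ from $[x]_t$, by (I1). Therefore
$$c_{t+1}(x,y)\ge1-\zeta+0.9\kappa(\theta_t-\zeta)\ge1+\kappa\theta_t/2.$$

Finally, suppose that $y$ is a screen point in the cell $s$ and that $t=0$. The observers have total mass $w_0$. The cell $s$ has mass at least $100w_0$ if it is in the core, and at least $3w_0$ otherwise. So $\mathrm{OT}_{\rho_0}(\bar m(y),\delta_s)$ is at most $0.01$ or $0.25$, respectively. By (5), (6) and (S4),
$$c_1(x,y)\ge\min(1.1\lambda_0-0.01,\ 1.4\lambda_0-0.25)-\Delta_0\ge1.05.$$
This completes the induction and proves part (a).

**Step 6: finite data sets.** To prove part (b), stop the construction at level $k$. Set $\Omega_k=L_k$, $Z_k=\emptyset$ and $\Sigma_k=0$, with no decoys at time $k$. Define $Z_t$ and visibility for $t=k-1,\dots,0$, in this order, with two changes.

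- Replace $\mathbb N$ by a finite set $J_t$. It indexes the pairs $(U_j,z_j)=(\{\xi'\},z)$ such that $\xi'$ does not see $z\in Z_{t+1}$. It also contains one extra index, with $U_j=\emptyset$ and with $z_j$ equal to no atom.
- Replace the weights $2^{-j}$ by $1/|J_t|$.

Then $X$ is finite and (3) still holds, so Steps 3–5 apply up to time $k$. By (I1) and (I4), the cells in $L_k$ are distinct clusters of $\mathcal X_k$.

It remains to make the measure uniform. Choose $r>1$ so that none of $d_0,\dots,d_k$ takes a value in $(1,r^2]$. Running WT with radius $r$ gives the same first $k$ iterates, and now no distance equals the radius. Replace each word by a group of distinct points close to its image. Choose the group sizes so that the uniform measure gives each group nearly the mass of its word.

Transport costs on a finite set depend continuously on the costs and the marginals. So by induction on $t\le k$, if the perturbation is small enough, every ball is the union of the corresponding groups and every distance is nearly unchanged. Rescaling by $1/r$ gives the required subset of $\mathbb B^m$. ∎

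### 5.4 Proof of Theorem 9

The lower bound follows from Theorem 6(b) and Proposition 7, with $\kappa=1/10$ and one-point spaces $Y_j$. The upper bound is the case $\delta=1$ of the following lemma.

**Lemma 11.** *For $X\subseteq\mathbb B^m$ and $0<\delta\le1$, the space $\mathcal X_k$ has a measurable partition into at most $\mathrm{tow}(k+C)$ sets of diameter at most $\delta$, where $C$ depends only on $m$ and $\delta$.*

*Proof.* We construct partitions into at most $N_t$ parts of $d_t$-diameter at most $\delta(1-2^{-t-1})$. We can take $N_0=\lceil(1+8/\delta)^m\rceil$.

Given the partition at time $t$, let $K=\lceil4^{t+3}\delta^{-2}\rceil N_t$. Group the points $x$ according to the integers $\lfloor K\,m_t(x)(A)\rfloor$, where $A$ ranges over the parts. For two points of one group, the localized measures have a coupling that stays within parts, except for a mass of at most $N_t/K$. Since $d_t\le2$ and $p\le2$, Minkowski's inequality bounds their $d_{t+1}$-distance by
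$$\delta(1-2^{-t-1})+2\sqrt{N_t/K}\le\delta(1-2^{-t-2}).$$
So we can take $N_{t+1}=(K+1)^{N_t}$. For large $C$, induction on $t$ gives $N_t^3\le\mathrm{tow}(t+C)$. ∎

### 5.5 Proof of Theorem 10

Apply Theorem 8 with $\delta=0.01$ and $Y_j=\mathbb F_2^{\mathrm{tow}(j-1)}$. For distinct points, put
$$d_{Y_j}(y,y')=1.1+0.1\,h(y,y'),\qquad h(y,y')=(-1)^{\langle y,y'\rangle}.$$
Write $a=\alpha(X_\infty)\ge c$.

(a) Choose $x,x'$ independently from $X_\infty$. For $j\ge2$ and each sign, the event that $y_j(x)\ne y_j(x')$ and that $h(y_j(x),y_j(x'))$ has this sign has probability bounded away from zero. These events are independent across $j$. By the Borel–Cantelli lemma, both signs almost surely occur infinitely often.

(b) Let $t=3j+1$ and $N=\mathrm{tow}(j)$. Let $\mathcal Z$ have $n\le\sqrt N/100$ points, and let $\pi$ be any coupling. Since $d_t\le2$, we may replace $d_Z$ by $\min(d_Z,2)$. Define $\sigma(x,x')=h(y_j(x),y_j(x'))$ on $X_\infty\times X_\infty$, and $\sigma=0$ elsewhere. Then
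$$\iint|d_t-d_Z|\,d\pi\,d\pi\ge\iint\sigma\,(d_t-1.1)\,d\pi\,d\pi-\iint\sigma\,(d_Z-1.1)\,d\pi\,d\pi.$$
By Theorem 8, the first integral on the right is at least $a^2(0.09-1.2/N)$.

For the second, let $f_z(y)=\pi(\{x\in X_\infty:y_j(x)=y\}\times\{z\})$, so that $\sum_zf_z(y)=a/N$. The matrix $h$ has orthogonal rows and operator norm $\sqrt N$. Hence the second integral is at most
$$1.1\sum_{z,z'}|f_z^{\mathsf T}hf_{z'}|\le1.1\sqrt N\Big(\sum_z\|f_z\|_2\Big)^2\le1.1\sqrt N\,n\sum_{y,z}f_z(y)^2\le\frac{1.1\,a^2n}{\sqrt N}.$$
Since $1\le n\le\sqrt N/100$, the difference is at least $a^2/20$. So part (b) holds with $c_*=c^2/20$.

(c) By Lemma 11, each $\mathcal X_t$ is arbitrarily close to a finite space. A Cauchy subsequence of $(\mathcal X_{3j+1})$ would therefore have infinitely many terms at distance less than $c_*$ from one finite space. This contradicts part (b). ∎

## References

[1] G. Arzhantseva, E. Guentner and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.* 22, 2012.

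[2] T.-L. Chen. On the convergence and consistency of the blurring mean-shift process. arXiv:1305.1040.

[3] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Trans. Pattern Anal. Mach. Intell.* 17, 1995.

[4] S. R. Etesami and B. Touri. Heterogeneous Hegselmann–Krause dynamics need not converge. arXiv:2610.20783.

[5] N. Harms. Universal communication, universal graphs, and graph labeling. *ITCS*, 2020.

[6] P. Hegarty, D. Ognissanti and E. Wedin. Non-convergence in heterogeneous Hegselmann–Krause dynamics: the bounded influence model. arXiv:2610.37246.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[8] W. Huang, Y. Shi, S. Zhang and Y. Zhu. The communication complexity of the Hamming distance problem. *Inform. Process. Lett.* 99, 2006.

[9] K. Jin, F. Mémoli, Z. Smith and Z. Wan. The Wasserstein Transform. arXiv:1810.07793.

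[10] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334, 2006.

[11] R. Li and F. Münch. The convergence and uniqueness of a discrete-time nonlinear Markov chain. arXiv:2407.00314.

[12] A. Martinsson. An improved energy argument for the Hegselmann–Krause model. *J. Difference Equ. Appl.* 22, 2016.

[13] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.

[14] F. Mémoli, Z. Smith and Z. Wan. The Wasserstein transform. *ICML*, 2019.

[15] A. M. Vershik. Kantorovich metric: initial history and little-known applications. arXiv:math/0503035.

[16] A. M. Vershik. The problem of describing central measures on the path spaces of graded graphs. arXiv:1408.3291.

[17] R. Yamasaki and T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146.
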